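# The Minimax Regret of Fraud Detection Under Arbitrary Reporting

Claude

*Autonomous unpublished manuscript*

### A Two-Sided Theory of Delay, Censorship, and Corruption That Depend on the Outcome and the Action

## Abstract

A payment network learns about fraud from reports that come late, go missing, or are wrong. Which of these happens depends on the transaction and on the decision taken. Dhama (2026) asked how well any algorithm can learn from such feedback, and proposed a lower bound in which the impairments multiply.

We determine the minimax regret for every finite loss matrix and every per-transaction reporting mechanism, against both oblivious and adaptive adversaries. The answer is given by one quantity: the largest difference in loss that $n$ reports of age less than $n$ fail to reveal. With $N$ policies and $T$ rounds, the upper and lower bounds differ by a factor $O(\log^{10}(NT))$. The constants depend only on the loss matrix.

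For card authorization, the regret against an adaptive adversary is $\sqrt{Tn_*}$ up to this factor, where $n_*$ is a detection time. A fixed delay adds to the cost of noise, so the proposed product form fails. When reports arrive at different speeds, regret can grow as $\sqrt N$, and adaptive adversaries can be polynomially stronger than oblivious ones.

## 1. Introduction

Dhama [1] identifies four defects in the feedback available to a card authorization system:

1. **Delay.** A dispute may be filed long after the purchase.
2. **Censorship.** An issuer may never report a fraud.
3. **Corruption.** A report may carry the wrong label.
4. **Missing counterfactuals.** A decline produces no label.

These defects are entangled with the outcome. Fraud and legitimate purchases generate disputes at different speeds, so silence is itself evidence. Early alerts are later overturned, and attackers can choose methods that are reported slowly. We study the question of [1] at this level of generality:

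> *Given the whole reporting process, what is the smallest regret that any authorization rule can guarantee?*

### 1.1 Why a two-sided theory is needed

A lower bound cannot rank investments, because lowering a floor that is far below the true regret may achieve nothing. Ranking them requires matching bounds whose constants do not depend on the reporting process. Such bounds must use information of all ages at once, since a few fast reports and many slow ones protect against different attacks.

### 1.2 Main contributions

**1. A characterization for every mechanism.** Theorem 5 gives the minimax regret up to a polylogarithmic factor, uniformly over the mechanism, the horizon and the number of policies.

**2. A complete list of attacks.** The lower bound uses three simple attack patterns. The upper bound shows that no other attack is substantially stronger.

**3. Explicit rates for card authorization.** Corollary 12 evaluates the characterization for the model of [1] with fixed costs.

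**4. Polynomial separations.** One simple mechanism has oblivious regret $\min\{\sqrt{NT},T^{2/3}\}$ and adaptive regret $T^{2/3}$. Its oblivious regret would be $\sqrt T$ if declines were labeled.

### 1.3 Roadmap

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states and proves the theorem. Section 5 treats heterogeneous issuers, and Sections 6–8 discuss consequences and limitations. The appendix proves three auxiliary lemmas and the corollary.

## 2. Related Work

**Delayed feedback.** With full information, a fixed delay $d$ gives regret of order $\sqrt{dT\log N}$ [2]. The general reduction of [3] pays for delay multiplicatively, while for bandits and policy classes the cost is additive [4, 5, 6]. Other work treats arm-dependent delays [7], reward-dependent delays in stochastic bandits [8], and deterministic visibility patterns under full information [9]. Closest to our model, Bar-On and Mansour [10] let observed losses evolve over time. They prove upper bounds for experts and bandits and leave optimality open in general.

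**Partial monitoring.** Learning only from approvals is apple tasting [11]. With immediate feedback, finite games have regret $0$, $\sqrt T$, $T^{2/3}$ or $T$ [12]. The information ratio [13] and the decision-estimation coefficient [14] extend that theory, again for immediate feedback. We borrow the cell geometry of [12], the reduction to neighboring actions of Foster and Rakhlin [15], and the Bayesian minimax viewpoint of [16].

**Estimation and dependent sums.** Two-point moduli govern the estimation of linear functionals over convex classes [17, 18, 19]. Lemma 7 is a version of this duality for small total variation. The dyadic variance bound in Lemma 10 is in the spirit of [20].

**Positioning.** To our knowledge, no earlier result determines adversarial minimax regret for general outcome- and action-dependent reporting. The main new step is a dichotomy: either the greedy Bayesian rule has small regret, or betting on fresh reports earns enough to cancel that regret.

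## 3. The Authorization Problem Under General Reporting

### 3.1 Transactions, actions, and losses

Let $\mathcal A$ be a set of $K$ actions, $\mathcal Y$ a finite set of labels, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ a loss. Write $\ell_b$ for the loss vector of action $b$.

Transaction $t$ has a hidden *type* $\theta_t$ in a finite set $\Theta$. Its label is $y_t=y(\theta_t)$, where $y:\Theta\to\mathcal Y$ is onto. Its visible *context* $x_t$ consists of an issuer $i_t$ from a finite set and the recommendations $\pi(x_t)\in\mathcal A$ of $N$ policies. Recommendations are unrestricted, so we are studying the worst policy class of size $N$.

### 3.2 The reporting mechanism

**Definition 1 (Mechanism).** A mechanism assigns to each issuer $i$, action $b$ and type $\theta$ a law $Q^i_{b,\theta}$ for a sequence $(Z_1,\dots,Z_T)$ over a finite alphabet. When the learner plays $A_t$, a fresh sequence is drawn from $Q^{i_t}_{A_t,\theta_t}$. Its entry $Z_k$ is delivered at the start of round $t+k$, tagged with $t$.

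An entry may be silence, an alert, a label or a reversal, so all four impairments are covered. The learner knows $Q$. Several types may share a label, which lets the adversary choose delays, censoring rates or noise rates without the learner's knowledge.

### 3.3 Regret

The regret is
$$\mathcal R=\mathbb E\Big[\sum_{t\le T}\ell(A_t,y_t)-\min_\pi\sum_{t\le T}\ell(\pi(x_t),y_t)\Big].$$
An *oblivious* adversary fixes all pairs $(x_t,\theta_t)$ in advance. An *adaptive* adversary chooses each pair after seeing the *public history*, meaning the past actions and the reports delivered so far. The minimax values are $R^{\rm obl}\le R^{\rm ad}$.

### 3.4 Decision boundaries

The *cell* of an action is the set of label distributions for which it is optimal. An action is *essential* if its cell has full dimension. Two essential actions are *neighbors* if their cells meet in dimension $|\mathcal Y|-2$.

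A *boundary* is an ordered pair $e=(a,a')$ of neighbors. Put
$$d_e(\theta)=\ell(a,y(\theta))-\ell(a',y(\theta)),$$
and extend $d_e$ linearly to distributions. Relative to $e$, an action $b$ is:

- a *copy* if $\ell_b=\ell_a$, in which case we set $s_b=0$;
- *near* if $\ell_b=(1-s_b)\ell_a+s_b\ell_{a'}$ with $0<s_b\le1$;
- *far* otherwise.

**Lemma 2 (Geometry).**

(a) Every label distribution has an essential optimal action.

(b) If $a$ is essential and $b$ is arbitrary, then $\ell_a-\ell_b\le\sum_{a'}\lambda_{a'}(\ell_a-\ell_{a'})$ coordinatewise for some $\lambda_{a'}\ge0$. The sum runs over the neighbors of $a$.

(c) Each boundary $e$ has a label distribution $\xi_e$ of full support at which $a$ and $a'$ are optimal and no far action is optimal.

### 3.5 The ambiguity modulus

Fix a boundary and an issuer. A *probe* with rates $w,u\in(0,1]$ draws action $b$ with probability $p_b$, equal to $1/K$ for copies, $w/K$ for near actions and $u/K$ for far actions. With the remaining probability the probe is blank.

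Its *$n$-observation* is the drawn action together with $Z_1,\dots,Z_{n-1}$, or the blank symbol. Let $P_\mu$ be the law of this observation when $\theta\sim\mu$.

**Definition 3 (Ambiguity modulus).**
$$\omega_n(w,u,\alpha)=\max\big\{d_e(\nu)-d_e(\mu):\ \mathrm{TV}(P_\mu^{\otimes n},P_\nu^{\otimes n})\le\alpha\big\}.$$
The maximum is over boundaries, issuers, and distributions $\mu,\nu$ on $\Theta$.

This is a static two-point testing quantity. It is at most $2$. It is nonincreasing in $w$ and $u$, because observations can be blanked at random.

## 4. Main Result: Matching Bounds for Every Mechanism

### 4.1 Standing assumption

**Assumption 4.** $N,T\ge2$, and at least one boundary exists.

If there is no boundary, Lemma 2(b) shows that one action is always optimal. Throughout, $c$ and $C$ denote positive constants that depend only on $\ell$.

### 4.2 The characterization

For a regret budget $r>0$, put $u_r=\min\{1,r/T\}$ and $w_n=\max\{n/T,1/N\}$. Consider three conditions:
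$$\sqrt{nT}\;\omega_n\big(1,u_r,\tfrac12\sqrt{n/T}\big)\le r,\tag{C}$$
$$n\;\omega_n\big(w_n,u_r,\tfrac12\big)\le r,\tag{B}$$
$$\sqrt{nT}\;\omega_n\big(1,u_r,\tfrac12\big)\le r.\tag{S}$$
Let $\Gamma^{\rm obl}$ be the infimum of the $r$ that satisfy (C) and (B) for all $n\le T$. Let $\Gamma^{\rm ad}$ be the infimum of the $r$ that satisfy (S) for all $n\le T$.

Each condition persists when $r$ increases, and all hold at $r=2T$. Taking $n=1$ shows that both infima are at least $c\sqrt T$.

**Theorem 5 (Minimax regret under arbitrary reporting).** For every type set, issuer set and mechanism, and all $N,T\ge2$,
$$c\,\Gamma^{\rm obl}\le R^{\rm obl}\le C\,\Gamma^{\rm obl}\log^{10}(NT),\qquad c\,\Gamma^{\rm ad}\le R^{\rm ad}\le C\,\Gamma^{\rm ad}\log^{10}(NT).$$

**Remark (Interpretation).** Each condition excludes one attack.

- (C) excludes *campaigns*, in which the better action is redrawn every $n$ rounds.
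- (B) excludes a *burst*, in which a slightly worse action becomes better during one unknown block.
- (S) excludes *steered campaigns*, in which the adversary also adjusts the traffic to cancel whatever the reports have revealed.

### 4.3 Proof intuition

The lower bound carries out the three attacks. The upper bound has three ideas.

**Tracking.** By duality, a small modulus yields an estimator for each report age. Re-estimating old transactions as their reports mature tracks how far each competitor leads the greedy Bayesian rule.

**Betting.** A lead can far exceed the tracking error only if its increments are positively correlated. Under (S), the greedy rule has already used enough information to remove this correlation. Under (C), any remaining correlation can be turned into profit.

**Selection.** If some competitor gains a large lead, then a competitor selected online advances with noticeable probability. It therefore suffices to control one competitor at a time.

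### 4.4 Proof of the lower bounds

**Lemma 6 (Simulation).** Suppose $\mathrm{TV}(P_\mu^{\otimes n},P_\nu^{\otimes n})\le\alpha$ at rates $(w,u)$, and let $\lambda\le1/(10K)$. Start from any fixed past and play $n$ rounds with the given issuer. Draw types from $\lambda\mu+(1-\lambda)\rho_t$ in one run and from $\lambda\nu+(1-\lambda)\rho_t$ in another, where $\rho_t$ is a common function of the public history. Then the public histories through the last action differ in total variation by at most
$$\alpha\,(1.1+0.1\,\mathbb E H),\qquad H=\frac{T_{\rm near}}{nw}+\frac{T_{\rm far}}{nu}.\tag{1}$$
Here $T_{\rm near}$ and $T_{\rm far}$ count the near and far plays in these rounds of the first run.

*Proof.* Generate each report as follows. With probability $1-\lambda$, use $\rho_t$. Otherwise, read an i.i.d. stream of $n$-observations until one carries the action just played, and use its report. Entries of age $n$ or more are not needed.

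The first run reads $\lambda\sum_b\mathbb E[T_b]/p_b\le\lambda Kn(1+\mathbb EH)$ observations in expectation, where $T_b$ counts plays of $b$. Couple the $\mu$-stream and the $\nu$-stream in independent batches of length $n$, each disagreeing with probability at most $\alpha$.

The runs agree until the first run opens a disagreeing batch. Whether it opens a batch is independent of that batch. It opens at most $1+\lambda K(1+\mathbb EH)$ batches in expectation, which gives (1). ∎

Suppose $r$ violates one of the conditions at some $n$, with witnesses $e,i,\mu,\nu$. We show that the corresponding minimax regret is at least $cr$. Necessarily $r<2T$, so $u:=u_r\ge r/(2T)$. Fix a learner and use issuer $i$ throughout.

**Placing the witnesses.** By Lemma 2(c), there are constants $c_0>0$ and $0<\lambda_0\le\min\{c_0,1/(10K)\}$ with the following property. For $\lambda\le\lambda_0$ and $|z|\le2\lambda_0$, one can choose $\rho$ so that
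$$\mu'=\lambda\mu+(1-\lambda)\rho,\qquad\nu'=\lambda\nu+(1-\lambda)\rho$$
satisfy $d_e(\mu')=z$, and under both laws every far action costs at least $c_0$ more than $a$ and $a'$. Indeed, $\xi_e$ has full support and $y$ is onto, so the label law of $\mu'$ can be any point close to $\xi_e$. We also take $c_0\le s_b$ for all near $b$.

The choice of $\lambda$ sets $d_e(\nu')-d_e(\mu')$ to any positive value up to $\lambda_0(d_e(\nu)-d_e(\mu))$. In rounds left over by the constructions below, labels follow $\xi_e$ and all policies recommend $a$. Such rounds contribute nonnegative regret. Unused policies always recommend $a$.

**Campaigns: (C) fails.** Put $\varepsilon=\lambda_0r/(2\sqrt{nT})$ and arrange that $d_e(\mu')=-\varepsilon$ and $d_e(\nu')=\varepsilon$. Form $m=\lfloor T/n\rfloor$ blocks of length $n$. An independent fair sign $\sigma_j$ selects $\nu'$ or $\mu'$ in block $j$. One policy recommends $a$ and another recommends $a'$.

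Measure savings relative to $(\ell_a+\ell_{a'})/2$. By Khintchine's inequality, the better policy saves at least
$$\tfrac{\varepsilon n}2\,\mathbb E\Big|\sum_j\sigma_j\Big|\ge\tfrac{\varepsilon n}2\sqrt{m/2}.$$
A copy or near action saves $\sigma_j\varepsilon(s_b-\frac12)$, and a far action loses at least $c_0$. So in block $j$ the learner saves at most $\frac{\varepsilon n}2\mathrm{TV}_j-c_0\mathbb ET_{{\rm far},j}$, where $\mathrm{TV}_j$ is the distance in Lemma 6 averaged over the past. Since the sign is fair, (1) gives
$$\mathrm{TV}_j\le\alpha\big(1.2+0.2\,\mathbb ET_{{\rm far},j}/(nu)\big).\tag{2}$$
Here $\alpha=\frac12\sqrt{n/T}$, so $0.1\,\varepsilon\alpha/u\le c_0$ and $m\alpha\le\sqrt m/2$. The learner's total saving is therefore at most $0.6\cdot\frac{\varepsilon n}2\sqrt m$. As $0.6<1/\sqrt2$, the regret is at least $c\varepsilon n\sqrt m\ge cr$.

**Bursts: (B) fails.** Put
$$w=w_n,\quad k=\lceil1/(2w)\rceil,\quad q=\lfloor wT/n\rfloor,\quad\varepsilon=\lambda_0r/n,\quad g=\varepsilon/(8q).$$
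Then $k\le N-1$ and $T/4\le kqn\le T$. Form $k$ windows, each of $q$ blocks of length $n$. One policy always recommends $a$. For each window, one policy recommends $a'$ inside it and $a$ elsewhere. Arrange that $d_e(\mu')=-g$ and $d_e(\nu')=\varepsilon-g$.

First use $\mu'$ in every block. Each near play then costs at least $c_0g$ and each far play at least $c_0$. If the regret is $\mathcal R$, the average of $\mathbb EH$ over blocks is at most
$$\frac{\mathcal R}{c_0g\,kq\,nw}+\frac{\mathcal R}{c_0\,kq\,nu}\le\frac{C\mathcal R}r.$$
So either $\mathcal R\ge cr$, or some block has $\mathbb EH\le0.01$. In that block the learner plays at least $3n/4$ copies with probability at least $0.96$.

Now change that block alone to $\nu'$. By (1), the same event has probability at least $0.4$. Relative to always playing $a$, the learner saves at most $0.7\varepsilon n$. The window's policy saves $\varepsilon n-gqn=7\varepsilon n/8$. The regret is at least $cr$, which completes the proof that $R^{\rm obl}\ge c\Gamma^{\rm obl}$.

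**Steered campaigns: (S) fails.** Use the blocks, signs, policies and $\varepsilon$ of the campaign construction. In block $j$, let $\hat\sigma_t$ be the mean of $\sigma_j$ given the earlier blocks and the public history. By Bayes' rule it depends only on the current block's public history, so the adversary can compute it.

Choose $\rho_t$ so that $d_e(\theta_t)$ has conditional mean $\varepsilon(\sigma_j-\hat\sigma_t)$. Then $a$ and $a'$ are tied given the learner's information, and
$$\mathcal R\ge c_0\sum_j\mathbb ET_{{\rm far},j}+\mathbb E\Big(\sum_{t\le mn}d_e(\theta_t)\Big)_+.$$
We may assume $\mathcal R\le c_0r/8$. Since $mnu\ge r/4$, (2) with $\alpha=\frac12$ shows that the average of $\mathrm{TV}_j$ is at most $0.65$.

The block sums $D_j=\sum_t(\sigma_j-\hat\sigma_t)$ are martingale differences bounded by $2n$. Because $\mathbb E|\hat\sigma_t|\le\mathrm{TV}_j$,
$$\mathbb E[\sigma_jD_j]=\sum_t(1-\mathbb E\hat\sigma_t^2)\ge n(1-\mathrm{TV}_j).$$
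Thus $S=\sum_jD_j$ has $\mathbb ES^2\ge cmn^2$, while Azuma's inequality gives $\mathbb ES^4\le Cm^2n^4$. Hölder's inequality yields $\mathbb ES_+=\frac12\mathbb E|S|\ge cn\sqrt m$.

The martingale $\sum_td_e(\theta_t)-\varepsilon S$ has $L^1$ norm at most $\sqrt T$. Hence $R^{\rm ad}\ge cr-\sqrt T$. Combining this with $R^{\rm ad}\ge R^{\rm obl}\ge c\sqrt T$ gives $R^{\rm ad}\ge cr$. ∎

### 4.5 Proof of the upper bounds

We need two static facts, proved in the appendix.

**Lemma 7 (Estimators).** Let $0<\alpha\le\frac12$ and $\beta=\omega_n(w,u,\alpha)$. For each boundary and issuer there are a constant $f_0$ and a function $f$ of one $n$-observation such that, for every $\theta$,
$$|f_0+\mathbb E_\theta f-d_e(\theta)|\le\beta,\qquad|f|\le4n\beta/\alpha,\qquad\mathbb E_\theta f^2\le16n\beta^2/\alpha^2.$$

**Lemma 8 (Slower probing).** $\omega_n(w,u,\frac12)\le4\,\omega_n(1,u,\frac12)/\sqrt w$.

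We also use Freedman's inequality [21]. If a martingale starts at $0$, has increments bounded by $B$, and has total conditional variance at most $V$, then its absolute value exceeds $\sqrt{2Vx}+Bx$ with probability at most $2e^{-x}$.

#### Step 1: Reductions

Both players have finitely many deterministic strategies. By the minimax theorem, it suffices to find a good learner against each known randomized adversary.

Take a feasible $r$ and replace it by $\max\{4r,\sqrt T\}\le Cr$. In the adaptive case, Lemma 8 now gives
$$\omega_n(w,u_r,\tfrac12)\le r/\sqrt{nwT}\quad\text{for all }n,w.\tag{3}$$
In particular, (B) holds in both cases. Set
$$L=\lceil\log_2(K^3NT)\rceil,\qquad\Lambda=C_1L^7,\qquad h_0=2K\Lambda L^3r.$$
The large constant $C_1$ is chosen last, and the other constants below do not depend on it. We will prove that the regret is at most $Ch_0$, so we may assume $h_0\le2T$.

A *scale* is a number $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h\le2T$. A *level* is a power of two $n\le T$. There are at most $L$ of each. At scale $h$, write $\kappa=h/\Lambda$, so that $\kappa\ge2KL^3r$.

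#### Step 2: The tracker

A fair coin makes each round either a *tracker round* or a *spare round*. Let $\mathcal F_t$ contain the contexts through round $t$, the earlier coins and tracker draws, and the reports from tracker rounds delivered by the start of round $t$.

Let $a_t^\circ$ be an essential action that is optimal for the law of $y_t$ given $\mathcal F_t$. That law depends only on play before round $t$, so the definition is recursive. The learner plays $a_t^\circ$ unless stated otherwise.

A *deviation* is a tuple $j=(\pi,a,b,a')$ in which $(a,a')$ is a boundary. There are at most $K^3N$ deviations. Call $j$ *active* at $t$ if $a_t^\circ=a$ and $\pi(x_t)=b$. It then has the *gap*
$$g_t=-\mathbb E[d_j(\theta_t)\mid\mathcal F_t]\in[0,1],\qquad d_j:=d_{(a,a')}.$$
Let $Y_j$ be the sum of $d_j(\theta_t)$ over the active rounds. By Lemma 2(b), the sequence $(a_t^\circ)$ has realized regret at most $C\max_j(Y_j)_+$.

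Call $j$ *$h$-active* at $t$ if it is active and its gaps through round $t$ sum to at most $2h$. Define
$$M_j^h(t)=\sum_{s<t:\ j\text{ is }h\text{-active at }s}\big(d_j(\theta_s)+g_s\big).$$
If $Y_j\ge h_0$, then $Y_j$ plus the total gap of $j$ lies in $[h,2h)$ for some scale $h$. At that scale every active round is $h$-active. Therefore
$$\max_j(Y_j)_+\le h_0+\sum_h2h\,\mathbf 1\{\max_jM_j^h(T+1)\ge h\}.\tag{4}$$

Call a triple $(h,n,a')$ *open* at $t$ if some $h$-active deviation ends in $a'$ and has $ng_t\le\Lambda r$. The tracker runs each open triple with overall probability
$$\zeta_h=\frac{Lr}{\kappa}=\frac{h_0}{2KL^2h}.$$
These probabilities sum to at most $\frac12$, so they fit within the tracker rounds. Running a triple means playing a probe for $(a_t^\circ,a')$ with rates $(w,u_r)$, where
$$w=\max\big\{w_n,\ \min\{1,r/(Tg_t)\}\big\}.$$
A blank probe plays $a_t^\circ$.

Relative to $a_t^\circ$, such a probe has expected cost at most $wg_t+u_r\le(\Lambda+2)r/T+g_t/N$. For a fixed triple, the gaps of its open rounds sum to at most $2hK^3N$. Multiplying by $\zeta_h$ and summing over triples bounds the total probing cost by $Ch_0$.

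For an open triple, Lemma 7 with $\alpha=\frac12$ gives the estimator
$$\hat d_t=f_0+f\cdot\mathbf 1\{\text{the triple is run}\}/\zeta_h.$$
It is available by round $t+n$. Let $\beta_t=\omega_n(w,u_r,\frac12)$, which is at most $r/n$ by (B). Condition on everything before the round's coin, including $\theta_t$ and all undelivered reports. Then $\hat d_t$ satisfies
$$|\text{bias}|\le\beta_t,\qquad|\hat d_t-\text{mean}|\le16\kappa/L,\qquad\text{variance}\le64n\beta_t^2/\zeta_h.\tag{5}$$

**Lemma 9 (Tracking).** There are $\mathcal F_t$-measurable estimates $\hat M_j^h(t)$, bounded by $CT^2$, such that with probability at least $1-T^{-4}$,
$$|\hat M_j^h(t)-M_j^h(t)|\le C\kappa\quad\text{for all }j,\ h\text{ and }t\le T+1.$$

*Proof.* In $M_j^h(t)$, replace $d_j(\theta_s)$ by $\hat d_s$ at the largest level $n\le t-s$ with $ng_s\le\Lambda r$. Then $\beta_s\le2r/(t-s)+2g_s/\Lambda$, so the total bias is at most $2rL+4\kappa\le5\kappa$.

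By (5), the total variance is at most $64(r/\zeta_h)\sum_s\beta_s\le320\kappa^2/L$. Apply Freedman's inequality with $x=6L$ and take a union bound. Each summand is at most $CT$ in absolute value, which gives the deterministic bound. ∎

#### Step 3: One deviation

In the oblivious case, play in spare rounds affects neither the adversary nor the tracker. Let $G\ge0$ be the largest expected saving, relative to $a_t^\circ$, that can be achieved in spare rounds using everything the learner has seen. In the adaptive case, put $G=0$ and play $a_t^\circ$ in spare rounds.

Fix a scale $h$ and drop the superscript.

**Lemma 10 (Variance or profit).** Let $\tau\le\tau'$ be $\mathcal F$-stopping times in $\{1,\dots,T+1,\infty\}$, and let $j$ be an $\mathcal F_\tau$-measurable deviation. Put $p=\mathbb P(\tau<\infty)$. Let $S=M_j(\tau'\wedge(T+1))-M_j(\tau)$ if $\tau<\infty$, and $S=0$ otherwise. Then
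$$\mathbb ES^2\le CL\kappa\,(hp+r+G).$$

*Proof.* Let $\eta_t$ indicate that $\tau\le t<\tau'$ and $j$ is $h$-active at $t$. Put $V_t=\eta_t(d_j(\theta_t)+g_t)$. Then
$$S=\sum_tV_t,\qquad\mathbb E[V_t\mid\mathcal F_t]=0,\qquad\sum_t\eta_tg_t\le2h\,\mathbf 1\{\tau<\infty\}.$$
The $V_t$ are not observed, so they may be correlated.

Pad the horizon with zeros to a power of two. For a dyadic block $B$, let $S_B=\sum_{t\in B}V_t$. Define
$$U=\max_n\sum_{|B|=n}\mathbb ES_B^2\ \ge\ \mathbb ES^2.$$
Call two dyadic blocks $B<B'$ of equal length *linked* if they are not adjacent but their parents are. Any two nonadjacent rounds lie in exactly one linked pair. Each block is the first member of at most two linked pairs, and the second member of at most two.

Expanding the squares in $U$ gives
$$U\le12Tp+2\sum_nX_n,\qquad X_n=\sum_{(B,B')}\mathbb E[S_BS_{B'}],$$
where $X_n$ runs over a deterministic set of linked pairs of length $n$. We may omit pairs whose second block starts after round $T$. We claim that
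$$X_n\le C\sqrt{\kappa hp\,U/L}+C\kappa(hp+r+G).\tag{6}$$
Summing (6) over at most $L$ levels, using $T\le r^2\le\kappa h$, and solving for $U$ proves the lemma.

*Proof of (6) in the adaptive case.* Put $\hat S_B=\sum_{t\in B}\eta_t(\hat d_t+g_t)$, using the largest level $n_t\le n$ with $n_tg_t\le\Lambda r$. The tracker knows $\hat S_B$ when $B'$ starts, so $\mathbb E[\hat S_BS_{B'}]=0$.

Let $v_t=r^2/T+rg_t$. Since $1/w\le1+Tg_t/r$, (3) gives $n_t\beta_t^2\le v_t$. If $n_t<n$, then $\beta_t\le r/n_t\le2g_t/\Lambda$. So in all cases
$$\beta_t\le\sqrt{v_t/n}+2g_t/\Lambda.$$
Also $\sum_t\eta_tv_t\le3rh\,\mathbf 1\{\tau<\infty\}$. Adding the squared biases and the variances in (5) gives
$$\sum_{|B|=n}\mathbb E(S_B-\hat S_B)^2\le Cp\,(rh+\kappa^2+rh/\zeta_h)\le C\kappa hp/L.$$
Now (6) follows from Cauchy–Schwarz.

*Proof of (6) in the oblivious case.* Consider the following way to use spare rounds, which we call the *bettor*. In a spare round with $\eta_t=1$, it tosses another fair coin. On heads, it probes the boundary of $j$ at rates $(1,u_r)$. On tails, it plays $a'$ with a probability $b_t$ specified below, and $a$ otherwise.

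Apply Lemma 7 with $\alpha=\frac12\sqrt{n/T}$ and put $\tilde f=f_0+f$. By (C), its mean $\bar d_t$ under $\theta_t$ is within $\min\{2,r/\sqrt{nT}\}$ of $d_j(\theta_t)$. Moreover $|\tilde f|\le Cr$ and $\mathbb E_\theta\tilde f^2\le Cr^2/n$. Define
$$\tilde S_B=\sum_{t\in B}\eta_t\big(4\tilde f\cdot\mathbf 1\{\text{the bettor probes at }t\}+g_t\big).$$
The bettor knows $\tilde S_B$ when $B'$ starts.

Let $\mathcal B$ be generated by the adversary's sequence and the tracker's whole run, including the indicators $\chi_t$ of spare rounds. Then
$$S_B-\mathbb E[\tilde S_B\mid\mathcal B]=\sum_{t\in B}\eta_t\big(d_j(\theta_t)-\bar d_t\big)+\sum_{t\in B}\eta_t(1-2\chi_t)\bar d_t.$$
The last sum is a martingale with increments at most $3$. So the left side has second moment at most $Cpr^2n/T$, and these moments sum over blocks to at most $Cpr^2\le C\kappa hp/L$. Since $S_{B'}$ is $\mathcal B$-measurable, Cauchy–Schwarz gives
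$$X_n\le C\sqrt{\kappa hp\,U/L}+\sum_{(B,B')}\mathbb E[\tilde S_BS_{B'}].\tag{7}$$

Next we subtract what the tracker already knows. Write $B\cap[\tau,\tau')=[t_1,t_2)$ and put $\hat S_B=\hat M_j(t_2)-\hat M_j(t_1)$, or $0$ if the interval is empty. As before, $\mathbb E[\hat S_BS_{B'}]=0$.

By Freedman's inequality, $|\tilde S_B-S_B|\le CrL\le C\kappa$ for all $B$, except with probability $T^{-4}$. With Lemma 9, this gives a constant $C_2$ such that $|\tilde S_B-\hat S_B|\le C_2\kappa$ for all $B$, except with probability $2T^{-4}$.

Let $W_B$ be $\tilde S_B-\hat S_B$ clipped to $[-C_2\kappa,C_2\kappa]$. The unclipped values are at most $CT^2$, and $\sum|S_{B'}|\le4T$. Hence the last sum in (7) is at most
$$C+\mathbb E\sum_tW_tV_t,\qquad W_t=\sum_{(B,B'):\,t\in B'}W_B.$$
The bettor knows $W_t$ in round $t$, and $|W_t|\le2C_2\kappa$. Set $b_t=\frac12+W_t/(4C_2\kappa)\in[0,1]$. Because $\mathbb EV_t=0$,
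$$\mathbb E\sum_tW_tV_t=4C_2\kappa\,\mathbb E\sum_tb_tV_t\le4C_2\kappa\Big(\mathbb E\sum_t\eta_tb_td_j(\theta_t)+2hp\Big).$$
The bets save $\frac14\mathbb E\sum_t\eta_tb_td_j(\theta_t)$. The bettor's probes cost at most $\frac14(2hp+r)$. Its net saving is at most $G$, so
$$\mathbb E\sum_t\eta_tb_td_j(\theta_t)\le4G+2hp+r.$$
Substituting into (7) proves (6). ∎

#### Step 4: All deviations

**Lemma 11 (Selection).** For $C_1$ large enough and every scale $h$,
$$\mathbb P\Big(\max_jM_j(T+1)\ge h\Big)\le\frac2T+\frac{C}{C_1L}\cdot\frac{r+G}h.$$

*Proof.* Put $\Delta=h/(2L^2)$ and $x=(r+G)/h$. For $0\le i\le L^2$, let $J_i$ be the set of deviations whose estimate $\hat M_j$ ever reaches $i\Delta$. These sets are nested. Let $P_i=\mathbb P(J_i\ne\emptyset)$.

Order $J_i$ by the time of first reaching $i\Delta$, breaking ties by a fixed rule. Apply Lemma 10 to its $k$th member. Take $\tau$ and $\tau'$ to be the times at which that member first reaches $i\Delta$ and $(i+1)\Delta$, with $\tau=\infty$ if $|J_i|<k$.

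Suppose the event of Lemma 9 holds and this member belongs to $J_{i+1}$. The increments of $M_j$ are at most $2$, so $S\ge\Delta-C\kappa-2\ge\Delta/2$. By Markov's inequality,
$$\mathbb P(\text{the $k$th member exists and is in }J_{i+1})\le T^{-4}+\frac{4\,\mathbb ES^2}{\Delta^2}\le\frac{CL^5}\Lambda(P_i+x).$$
The term $T^{-4}$ is absorbed because $\Lambda\le h\le2T$.

Multiply by $1/k$ and sum over $k\le K^3N$. Every member of $J_i$ receives weight at least $1/|J_i|$. With the convention $0/0=0$, we obtain
$$\mathbb E\frac{|J_{i+1}|}{|J_i|}\le\frac{CL^6}\Lambda(P_i+x).$$
If $J_{i+L}\ne\emptyset$, the $L$ successive ratios starting at $i$ have product at least $2^{-L}$. Their average is then at least $\frac12$. Hence
$$P_{i+L}\le\epsilon(P_i+x),\qquad\epsilon=\frac{C}{C_1L}\le\frac12.$$
Iterating $L$ times gives $P_{L^2}\le2^{-L}+2\epsilon x$. Finally, on the event of Lemma 9, $M_j(T+1)\ge h$ implies $j\in J_{L^2}$. ∎

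#### Step 5: Putting the pieces together

Insert Lemma 11 into (4). There are at most $L$ scales, and they sum to at most $4T$. Including its probing cost, the learner that plays $a_t^\circ$ in spare rounds has regret at most
$$Ch_0+\frac C{C_1}(r+G).$$
Choose $C_1$ so that the coefficient of $G$ is at most $1$. In the adaptive case, $G=0$. In the oblivious case, the best use of the spare rounds lowers the regret by $G$. Either way, the regret is at most $Ch_0=O(r\log^{10}(NT))$. This proves Theorem 5. ∎

### 4.6 An operational corollary

Consider the card model of [1] with one issuer and fixed positive costs. Types are labels, with $1$ meaning fraud. Approve, challenge and decline have loss vectors $(0,\ell^{\rm FN})$, $(\ell^{\rm CH},\ell^{\rm CH})$ and $(\ell^{\rm FP},0)$. A decline yields no report. The other two actions yield a report with law $Q_y$.

Write $R\approx B$ if $cB\le R\le CB\log^{10}(NT)$.

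**Corollary 12 (Card authorization).**

(a) Let $Q_0$ and $Q_1$ be arbitrary. Summing over values $z$ of $(Z_1,\dots,Z_{n-1})$, put
$$I_n=\sum_z\frac{(Q_1(z)-Q_0(z))^2}{Q_1(z)+Q_0(z)}.$$
Let the *detection time* $n_*$ be the least $n\le T$ with $nI_n\ge1$, or $T$ if there is none. Then
$$R^{\rm ad}\approx\sqrt{Tn_*}.$$

(b) Suppose each transaction yields at most one reported label. Suppose it arrives at an age less than $n$ with probability $F(n)$, independently of the true and reported labels. Let the flip probabilities be $\varepsilon_{10}$ and $\varepsilon_{01}$, and put $s=1-\varepsilon_{10}-\varepsilon_{01}>0$ and $v=1-|\varepsilon_{10}-\varepsilon_{01}|$. Then, with $1/0=\infty$,
$$R^{\rm obl}\approx\max_{n\le T}\left[\min\left\{\sqrt{nT},\ \frac1{sF(n)}+\sqrt{\frac{vn}{s^2F(n)}}\right\}+\min\left\{n,\ \sqrt{\frac{v\min\{T,nN\}}{s^2F(n)}}\right\}\right].$$
If declines were reported like the other actions, the second term would be absent.

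In the setting of (b), $I_n$ is within a factor $2$ of $F(n)s^2/v$. The next two examples follow by substitution.

**Fixed delay.** If a fraction $q$ of labels arrives, always after $d\ge1$ rounds, then
$$R^{\rm obl},\ R^{\rm ad}\ \approx\ \min\Big\{T,\ \sqrt{dT}+\sqrt{vT/(qs^2)}\Big\}.\tag{8}$$

**Two reporting speeds.** Let labels be clean. If a fraction $T^{-1/3}$ arrives at once and the rest arrives after $T^{2/3}$ rounds, then
$$R^{\rm obl}\approx\min\{\sqrt{NT},\,T^{2/3}\},\qquad R^{\rm ad}\approx T^{2/3}.\tag{9}$$
With labeled declines, $R^{\rm obl}\approx\sqrt T$ for every $N$.

## 5. Issuer Heterogeneity

The effect of unequal issuers depends on who controls the routing.

**Proposition 13 (Routing).**

(a) If the adversary chooses issuers, then $R\approx\max_i\Gamma_i$ for either kind of adversary, where $\Gamma_i$ is computed for issuer $i$ alone.

(b) In the card model, suppose instead that issuer $i$ is drawn with probability $\alpha_i$, independently of the type, and is revealed right after the decision. Then Corollary 12(a) holds with $I_n=\sum_i\alpha_iI_n^i$.

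*Proof.* For (a), the modulus is a maximum over issuers, and each condition persists as $r$ increases. For (b), include the issuer's identity in $Z_1$. The sum defining $I_n$ then splits by issuer. ∎

When attackers can choose their target, the weakest issuer sets the rate, however many strong issuers there are. Under random routing, information averages across issuers.

## 6. Implications

### Implication 1: A fixed delay does not multiply the cost of noise

Take $N=2$, $q=1$, $d=T^{1/4}$, and symmetric noise with $s^2=T^{-1/4}$. The lower bound proposed in [1, Theorem 1] is then of order at least $T^{3/4}$. By (8), the regret is $T^{5/8}$ up to logarithms. So the product form fails for every fixed choice of costs, and only improvements to the larger term of (8) change the rate.

### Implication 2: Model complexity can cost more than a logarithm

In (9), regret grows as $\sqrt N$ until $N=T^{1/3}$, although there are only three actions. Each additional policy gives a burst another window in which to hide.

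### Implication 3: The cost of declines depends on report timing

Under a fixed delay, labeling the declines would not improve the rate (8). Under two reporting speeds and with $N\ge T^{1/3}$, it improves the oblivious rate from $T^{2/3}$ to $\sqrt T$.

### Implication 4: Detection time measures information quality

Against adaptive fraud in the card model, the entire reporting process enters through $n_*$. In (9) the complete but late labels do not shorten $n_*$, and so they do not improve the adaptive rate.

## 7. Discussion

Theorem 5 is not specific to payments. It covers every finite partial monitoring game, including bandits with delayed conversions and games in which a costly investigation buys a faster label.

### 7.1 What the theorem does and does not claim

The upper bound uses the minimax theorem and does not give an efficient algorithm. We have not optimized the exponent of the logarithm. The constants depend on the loss matrix, and hence on the number of actions and on the asymmetry of the costs.

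The result is a worst case over policy classes of a given size, and regret is measured on the realized transaction stream. Reports must be attributable to transactions and conditionally independent across them. Aggregated reports and shared dispute queues are not covered.

## 8. Conclusion

For any per-transaction reporting process, the best achievable regret is determined, up to logarithms, by static two-point tests, one family for each report age. Campaigns and bursts account for the difficulty against oblivious adversaries, and steered campaigns account for it against adaptive ones. Two reporting systems can therefore be compared without designing a learner for either.

## Appendix: Additional Proofs

### A.1 Proof of Lemma 2

(a) The full-dimensional cells are closed and their union is dense in the simplex.

(b) Let $C_a$ be the cell of $a$. Let $P\supseteq C_a$ be the set of label distributions at which no neighbor beats $a$. If $P\ne C_a$, some facet of $C_a$ meets the interior of $P$. By (a), that part of the facet is covered by essential cells other than $C_a$. One of them meets it in dimension $|\mathcal Y|-2$, and so belongs to a neighbor $a'$.

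Then $\ell_a-\ell_{a'}$ is nonpositive on $P$ and vanishes at an interior point. This forces $\ell_a=\ell_{a'}$, a contradiction. So $P=C_a$, and Farkas' lemma gives (b).

(c) Take $\xi_e$ in the relative interior of $C_a\cap C_{a'}$. The hyperplane separating these cells cuts the interior of the simplex, so $\xi_e$ has full support.

If $b$ is optimal at $\xi_e$, then $\ell_b-\ell_a$ is nonnegative on the common face and zero at $\xi_e$. It therefore vanishes on the whole face, so $\ell_b-\ell_a=s(\ell_{a'}-\ell_a)$ for some $s$. Optimality of $a$ on $C_a$ and of $a'$ on $C_{a'}$ gives $0\le s\le1$. ∎

### A.2 Proof of Lemma 7

Let $\Phi$ be the convex compact set of functions $\varphi$ with $|\varphi|\le1$ and $\mathbb E_\theta\varphi^2\le1/n$ for all $\theta$. Fix $\mu,\nu$, and put $\delta=P_\nu-P_\mu$ and $D=\max_{\varphi\in\Phi}\delta(\varphi)$. We show that
$$d_e(\nu)-d_e(\mu)\le2\beta+(4n\beta/\alpha)D.\tag{10}$$
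Given (10), the minimax theorem yields one $\varphi\in\Phi$ for which $d_e(\theta)-(4n\beta/\alpha)\mathbb E_\theta\varphi$ has oscillation at most $2\beta$. Take $f=(4n\beta/\alpha)\varphi$, and let $f_0$ be the midpoint of that range.

If $D=0$, then $\delta=0$ and (10) holds, so assume $D>0$. Rescaling shows that every $|\varphi|\le1$ satisfies $\delta(\varphi)\le D(1+n\max_\theta\mathbb E_\theta\varphi^2)$. By the minimax theorem, there is a distribution $\rho$ with
$$\delta(\varphi)-Dn\,\mathbb E_\rho\varphi^2\le D\quad\text{for all }|\varphi|\le1.$$
Let $B=\{|\delta|>2DnP_\rho\}$. Choose $\varphi=\operatorname{sign}\delta$ on $B$ and $\varphi=\delta/(2DnP_\rho)$ elsewhere, with $0/0=0$. This gives
$$\sum_B|\delta|\le2D,\qquad\sum_{B^c}\delta^2/P_\rho\le4D^2n.$$

For $\lambda\le\frac12$ and $x\in[0,1]$, put $P_x=(1-\lambda)P_\rho+\lambda(P_\mu+x\delta)$, so that $P_x\ge P_\rho/2$. The derivative of $P_x^{\otimes n}$ in $x$ is a sum of $n$ products, each with one factor $\lambda\delta$.

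The part of the derivative coming from $\delta\mathbf 1_B$ has $\ell_1$ norm at most $2\lambda nD$. The other part has norm $\lambda\mathbb E|\sum_{k\le n}\psi(O_k)|$, where $\psi=\delta\mathbf 1_{B^c}/P_x$ and the $O_k$ are i.i.d. with law $P_x$. Since $|\mathbb E\psi|\le2D$ and $\mathbb E\psi^2\le8D^2n$, this is at most $(2+\sqrt8)\lambda nD$.

Integrating over $x$, the two endpoint products are within total variation $4\lambda nD$. With $\lambda=\min\{\frac12,\alpha/(4nD)\}$, the definition of $\beta$ gives $\lambda(d_e(\nu)-d_e(\mu))\le\beta$. This implies (10). ∎

### A.3 Proof of Lemma 8

Let $\mathsf D(P,P')=\sum(P-P')^2/(P+P')$ and $A=\sum\sqrt{PP'}$, so that $\mathsf D\le4(1-A)$. Also $A^n\ge1-\mathrm{TV}(P^{\otimes n},P'^{\otimes n})$. Therefore
$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\tfrac12\quad\Longrightarrow\quad\mathsf D(P,P')\le4/n.\tag{11}$$
Let $\mu,\nu$ attain $\omega_n(w,u,\frac12)$. Since $\mathsf D$ is linear in the probe probabilities, $\mathsf D(P_\mu,P_\nu)\le4/(nw)$ at rates $(1,u)$.

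Put $\bar\mu=(\mu+\nu)/2$ and $\bar\nu=\bar\mu+\frac{\sqrt w}4(\nu-\mu)$. At rates $(1,u)$,
$$\chi^2(P_{\bar\nu}\|P_{\bar\mu})=\tfrac w8\,\mathsf D(P_\mu,P_\nu)\le\tfrac1{2n}.$$
By Pinsker's inequality, the $n$-fold products are within total variation $\frac12$. The difference in $d_e$ for this pair is $\sqrt w/4$ times the original one. ∎

### A.4 Proof of Corollary 12

Identify a type distribution with its fraud probability $x$. Differences in $d_e$ are proportional to differences in $x$. Below, $\asymp$ hides constants only.

(a) Every boundary contains approve or challenge. So at $w=1$, a probe draws a reporting action with probability at least $\frac13$, and $\mathsf D(P_x,P_{x'})\ge(x-x')^2I_n/6$. Conversely, $\chi^2(P_{1/2+z}\|P_{1/2})\le2z^2I_n$. By (11) and Pinsker's inequality,
$$\omega_n(1,u,\tfrac12)\asymp\min\{1,(nI_n)^{-1/2}\}.$$
Hence $(\Gamma^{\rm ad})^2\asymp T\max_n\min\{n,1/I_n\}$. Since $I_1=0$ and $I_n$ is nondecreasing, we have $n_*\ge2$, and this maximum lies in $[n_*-1,n_*]$.

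(b) Fix a boundary, and let $\phi$ be the probability that an $n$-observation contains a label. We claim that the modulus at this boundary is of order
$$\min\Big\{1,\ \frac{\alpha\sigma}{n\phi s}\Big\},\qquad\sigma=1+\sqrt{n\phi v}.\tag{12}$$

For the lower bound, compare $x=\frac12$ with $x=\frac12+z$. The products are within total variation $n\phi sz$ by subadditivity, and within $sz\sqrt{2n\phi/v}$ by Pinsker's inequality.

For the upper bound, count the reports showing the symbol that is rarer at $x=\frac12$. Under $x$ and $x'$ this count is binomial with parameters $p,p'\le\phi v$, where $|p-p'|=\phi s|x-x'|$. Suppose the total variation is at most $\alpha\le\frac12$. Chebyshev's inequality then forces $n|p-p'|\le6\sigma$.

Let $\psi(k)$ be $k-np$ clipped to $[-10\sigma,10\sigma]$. For $p''$ between $p$ and $p'$ and $X\sim\mathrm{Bin}(n-1,p'')$, Chebyshev's inequality gives
$$\frac d{dp''}\,\mathbb E\psi(\mathrm{Bin}(n,p''))=n\,\mathbb E[\psi(X+1)-\psi(X)]\ge\frac{3n}4.$$
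Thus $\frac34n|p-p'|\le20\sigma\alpha$, which proves (12).

In (C), $\phi\asymp F(n)$, and (12) gives the first term of the corollary.

In (B), $\phi\ge w_nF(n)/3$ at every boundary. Decline is essential, so some boundary starts at decline. There $\phi\le w_nF(n)$ whenever $r\le n$, which is the only range needed for the lower bound. Since $s\le v$, (12) at $\alpha=\frac12$ is of order $\min\{1,\sqrt{v/(s^2n\phi)}\}$. With $n/w_n=\min\{T,nN\}$, this gives the second term.

If declines are reported, then $\phi\asymp F(n)$ in (B) as well, and the first term dominates. ∎
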